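\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\epe}{\epsilon_{\mathrm{est}}}
\newcommand{\lse}{\mathrm{LSE}}

\title{A Short Convergence Proof for\\ Robust Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust constrained reinforcement learning, a policy must earn a high reward and meet a utility constraint under every transition kernel in an uncertainty set. Wang, Miao and Zou showed that their robust primal-dual algorithm reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ iterations, even when the value functions are estimated with bias. We give a short, elementary proof for the same algorithm and the same step sizes. One induction shows that a moving average of the primal steps controls both the length of each dual step and its effect on the Lagrangian. It then suffices to telescope the Lagrangian itself, with no auxiliary potential, best-response map or envelope function. The proof also tolerates more bias: a critic of accuracy $\mathcal O(\epsilon^2)$ is enough, where the original argument needs $\mathcal O(\epsilon^2t^{-3/4})$ at iteration $t$.
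\end{abstract}

\section{Introduction}

A policy that respects a safety constraint in a simulator can break it after deployment, because the two environments never agree exactly. Robust constrained reinforcement learning (RL) therefore evaluates both the reward and the constraint in the worst case over a set of models. Wang, Miao and Zou \cite{wmz} proposed the robust primal-dual (RPD) algorithm for this problem. Their main result is that its gradient mapping falls to $\mathcal O(\epsilon)$ within $\mathcal O(\epsilon^{-4})$ iterations. This is their Theorem 1 for exact value functions and their Theorem 2 for estimated ones.

The difficulty is that the primal step raises the Lagrangian while the dual step can lower it, by an amount that the projection makes hard to control. The proof in \cite{wmz} adapts \cite{xu}. It passes through three lemmas and a potential with six terms, and imports further estimates from \cite{xu}. We prove both theorems at once by a direct argument. Our contributions are the following.

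\begin{itemize}[leftmargin=*]
\item Earlier proofs treat the contraction of the dual iteration and the loss caused by the dual step separately. We obtain both from a single chain of two inequalities, \eqref{eq:chain}. Its outer terms give the contraction, and its middle term is the loss. Beyond this chain, the proof needs only two telescoping sums and the nonexpansiveness of projections.
\item In \cite{wmz} the bias is amplified by the inverse of a vanishing regularization parameter. In our bound it appears only as the plain sum of the squared errors (Theorem \ref{thm:main}).
\item For the $\delta$-contamination model we verify the required regularity directly, so no lemma of \cite{wmz} is used. Counting samples as in \cite{wmz}, the weaker demand on the critic lowers the total from $\mathcal O(\epsilon^{-14})$ to $\mathcal O(\epsilon^{-8})$.
\end{itemize}

The closest earlier work, and what we take from it, is as follows.

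\textbf{Potentials built from successive iterates.}
RPD is a form of the alternating gradient projection method of Xu, Zhang, Xu and Lan \cite{xu}; see also \cite{lu}. The vanishing regularizer comes from these papers. Two ingredients of our proof already appear in \cite{xu,wmz}: testing the projection inequality at neighboring iterates, and comparing the gradient mapping with the steps actually taken. Those proofs expand the tested inequalities in second differences of the multiplier, once for the loss and once for the contraction, and then design a potential to absorb the remainders. Lemma \ref{lem:key} replaces that part.

\textbf{Best responses and envelopes.}
Another approach follows the distance from the dual iterate to the exact best response \cite{lin,bot}. Tapia-Riera, Castera and Papadakis \cite{tapia} recently shortened it for exact gradients, a fixed modulus of strong concavity and an unconstrained nonconvex variable. It rests on the Lipschitz continuity of the best response and on the smoothness of the envelope obtained by optimizing out the dual variable. Li, Nagarajan, Pan and Zhang \cite{li} recover the rate $\mathcal O(\epsilon^{-4})$, for exact gradients and a constant regularizer tuned to $\epsilon$, from a Lyapunov function that combines the envelope with the objective. Hu, Toh, Wang and Xiao \cite{hu} use a forward-backward envelope instead. These works allow nonlinear dual problems. We keep their principle that a slow primal variable lets the dual variable keep up. Because the multiplier in RPD is a scalar that enters linearly, we need none of their auxiliary functions. With exact data, the loss term in our chain is within a factor of two of Fukushima's regularized gap function \cite{fukushima}. The bound we prove for the moving average is a case of Hardy's inequality for weighted means \cite{cartlidge}.

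\textbf{Robust constrained RL.}
Strong duality can fail for this problem \cite{ma}, and later papers seek near-optimal policies by other algorithms \cite{ma,ganguly}. Our subject is the stationarity guarantee for RPD itself.

\section{Preliminaries}

\textbf{Robust MDP.}
Let $\mcs$ and $\mca$ be finite state and action spaces, $\gamma\in[0,1)$ a discount factor and $\rho$ an initial distribution. Let $r,c:\mcs\times\mca\to[0,1]$ be the reward and the utility. Given an $(s,a)$-rectangular set $\mathcal P$ of transition kernels, the robust value \cite{iyengar} of a policy $\pi$ is
\[
V_r^\pi(s)=\min_{\mathsf P\in\mathcal P}\mathbb E_{\pi,\mathsf P}\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\,\Big|\,S_0=s\Big],
\qquad V_r^\pi(\rho)=\sum_s\rho(s)V_r^\pi(s),
\]
and $V_c^\pi$ is defined likewise. Policies $\pi_\theta$ are indexed by a nonempty closed convex set $\Theta\subseteq\mathbb R^n$.

\textbf{Projections and smooth functions.}
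We use three textbook facts \cite{beck}. The Euclidean projection $\Pi_X$ onto a nonempty closed convex set $X$ is nonexpansive. It satisfies
\begin{equation}\label{eq:proj}
\langle y-\Pi_X(y),\,x-\Pi_X(y)\rangle\le0\qquad\text{for all }x\in X.
\end{equation}
Finally, if $\nabla F$ is $L$-Lipschitz on $X$, then
\begin{equation}\label{eq:smooth}
F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle-\tfrac L2\|x'-x\|^2\qquad\text{for all }x,x'\in X.
\end{equation}

\section{Robust Constrained RL}\label{sec:main}

The problem is to maximize $V_r^{\pi_\theta}(\rho)$ subject to $f(\theta)\triangleq V_c^{\pi_\theta}(\rho)-b\ge0$. RPD works on the bounded dual problem
\[
\min_{\lambda\in[0,\Lambda]}\max_{\theta\in\Theta}V^L(\theta,\lambda),\qquad
V^L(\theta,\lambda)\triangleq V_r^{\pi_\theta}(\rho)+\lambda f(\theta).
\]
In \cite{wmz} the radius is a number $\Lambda^*$ derived from Slater's condition. Here any $\Lambda>0$ is allowed. Value functions are bounded, so we can fix $M$ with $|V^L|\le M$ on $\Theta\times[0,\Lambda]$.

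\begin{assumption}\label{ass:lip}
Both value functions are differentiable in $\theta$. There are $C,L>0$ such that $\|\nabla f\|\le C$ on $\Theta$, and $\nabla_\theta V^L(\cdot,\lambda)$ is $L$-Lipschitz for every $\lambda\in[0,\Lambda]$.
\end{assumption}

This follows from Assumption 3 of \cite{wmz}, with $C=L_{22}$ and $L=L_{21}$. We use the step sizes of that paper:
\begin{equation}\label{eq:steps}
\beta_t=\frac1\xi,\qquad b_t=\frac{19}{20\,\xi\,t^{1/4}},\qquad
\alpha_t=\xi C^2-\nu+\frac{16\tau C^2}{\xi b_{t+1}^2},
\end{equation}
where $\nu>0$, $\tau>2$ and $\xi>(2\nu+L)/C^2$ are arbitrary. In \cite{wmz} they are written with the particular Lipschitz constants $C=C_\sigma^V$ and $L=(1+\Lambda^*)L_\sigma$. Our results hold for every valid pair.

Algorithm \ref{alg:rpd} covers both the exact and the online version of RPD. Its starting point is arbitrary, so the additional step $t=0$ taken in \cite{wmz} plays no role.

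\begin{algorithm}[H]
\caption{RPD \cite{wmz} with exact or estimated data}\label{alg:rpd}
\textbf{Initialization}: $\theta_1\in\Theta$, $\lambda_1\in[0,\Lambda]$
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE $\lambda_{t+1}\leftarrow\Pi_{[0,\Lambda]}\big(\lambda_t-(\hat f_t+b_t\lambda_t)/\beta_t\big)$, where $\hat f_t$ estimates $f(\theta_t)$
\STATE $\theta_{t+1}\leftarrow\Pi_\Theta\big(\theta_t+\hat g_t/\alpha_t\big)$, where $\hat g_t$ estimates $\nabla_\theta V^L(\theta_t,\lambda_{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Stationarity is measured by the gradient mapping of the true, unregularized Lagrangian,
\[
G_t\triangleq\begin{bmatrix}
\beta_t\big(\lambda_t-\Pi_{[0,\Lambda]}(\lambda_t-f(\theta_t)/\beta_t)\big)\\[3pt]
\alpha_t\big(\theta_t-\Pi_\Theta(\theta_t+\nabla_\theta V^L(\theta_t,\lambda_t)/\alpha_t)\big)
\end{bmatrix}.
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:lip} hold and run Algorithm \ref{alg:rpd} with the step sizes \eqref{eq:steps}. Suppose that, for some $e_1\ge e_2\ge\dots\ge0$,
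\begin{equation}\label{eq:err}
|\hat f_t-f(\theta_t)|\le e_t,\qquad\|\hat g_t-\nabla_\theta V^L(\theta_t,\lambda_{t+1})\|\le e_t .
\end{equation}
Then, with a constant $K$ that depends only on $M,C,\Lambda,\xi,\nu,\tau$ (see Appendix \ref{app:const}),
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\|G_t\|^2\le\frac K{\sqrt T}\Big(1+\sum_{t=1}^Te_t^2\Big)\qquad\text{for every }T\ge1.
\end{equation}
In particular, with exact data, $\min_{1\le t\le T}\|G_t\|\le2\epsilon$ for $T=\lceil K^2/(16\epsilon^4)\rceil$.
\end{theorem}

The last sentence is Theorem 1 of \cite{wmz}. The bound \eqref{eq:main} holds along each run, so the errors may be biased, dependent or adversarial.

The proof is in Appendix \ref{app:main}, and its idea is easiest to see with exact data and $\xi=1$. Let $d_t=\lambda_t-\lambda_{t+1}$ be the dual step and $h_t=f(\theta_t)+b_t\lambda_t$ the regularized dual gradient. Two uses of \eqref{eq:proj} give
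\[
d_{t+1}^2\;\le\;h_{t+1}d_{t+1}\;\le\;\big((1-b_t)d_t+u_t\big)\,d_{t+1},
\]
where $u_t$ is the drift caused by the changes in $\theta_t$ and $b_t$. The outer terms show that the dual steps contract, up to the drift. The middle term is what the dual step takes from the Lagrangian, up to a telescoping term. So this loss is quadratically small, whether or not the projection is active, and the gain from the primal steps pays for it.

The feasibility guarantee of \cite[Proposition 1]{wmz} also has a brief proof.

\begin{prop}\label{prop:feas}
If $\lambda_t-f(\theta_t)/\beta_t\le\Lambda$, then $f(\theta_t)\ge-\|G_t\|$. Hence such an iterate with $\|G_t\|\le2\epsilon$ violates the constraint by at most $2\epsilon$.
\end{prop}

\section{$\delta$-Contamination Uncertainty Set}

Now let the next state be drawn from a nominal distribution $p_s^a$ with probability $1-\delta$, and from an arbitrary one with probability $\delta$. The robust Bellman equation then contains the nonsmooth term $\min_sV(s)$. Following \cite{wz,wmz}, fix $\sigma<0$ and replace this term by $\lse(\sigma,V)=\sigma^{-1}\log\sum_se^{\sigma V(s)}$. The smoothed values for the reward are the solution $(Q_\theta,V_\theta)$ of
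\begin{align}
Q(s,a)&=r(s,a)+\gamma(1-\delta)\sum_{s'}p^a_{s,s'}V(s')+\gamma\delta\,\lse(\sigma,V),\label{eq:Q}\\
V(s)&=\sum_a\pi_\theta(a|s)Q(s,a).\label{eq:V}
\end{align}
Those for the utility are defined with $c$ in place of $r$. In this section $f$, $V^L$ and $G_t$ are formed from the smoothed values. As in \cite[Assumption 1]{wmz}, the first and second derivatives of $\pi_\theta(a|s)$ in $\theta$ are assumed to be uniformly bounded.

For any $\theta\in\Theta$ and any table $Q$, define $V$ by \eqref{eq:V}, let $q$ be the probability vector proportional to $(e^{\sigma V(s)})_{s\in\mcs}$, and put
\begin{gather*}
N(s,s')=(1-\delta)\sum_a\pi_\theta(a|s)p^a_{s,s'}+\delta q(s'),\qquad
D(s,\cdot)=\sum_aQ(s,a)\nabla\pi_\theta(a|s),\\
\Gamma(\theta,Q)=\rho^\top(I-\gamma N)^{-1}D .
\end{gather*}
At $Q=Q_\theta$ this is the smoothed robust policy gradient of \cite{wz}, written in matrix form.

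At iteration $t$ of online RPD, a critic (smoothed robust TD in \cite{wmz}) returns tables $\hat Q_r$ and $\hat Q_c$. They are substituted for the true ones:
\[
\hat f_t=\sum_{s,a}\rho(s)\pi_{\theta_t}(a|s)\hat Q_c(s,a)-b,\qquad
\hat g_t=\Gamma(\theta_t,\hat Q_r)+\lambda_{t+1}\Gamma(\theta_t,\hat Q_c).
\]
The \emph{critic error} at iteration $t$ is the larger of the sup-norm errors of the two tables.

\begin{lemma}\label{lem:reg}
The smoothed Lagrangian is bounded and satisfies Assumption \ref{ass:lip}. There is a constant $L_\Omega>0$ such that both errors in \eqref{eq:err} are at most $L_\Omega$ times the critic error.
\end{lemma}

\begin{theorem}\label{thm:online}
Online RPD with the step sizes \eqref{eq:steps} achieves $\min_{1\le t\le T}\|G_t\|\le\epsilon$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The critic error at iteration $t$ is at most $\epe\,t^{-3/4}$, and $T=\lceil K^2(1+3L_\Omega^2\epe^2)^2\epsilon^{-4}\rceil$.
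\item $T=\lceil4K^2\epsilon^{-4}\rceil$, and the critic error never exceeds $1/(L_\Omega\sqrt T)$, which is of order $\epsilon^2$.
\end{enumerate}
\end{theorem}

Case (i) with $\epe=\mathcal O(\epsilon^2)$ is the accuracy schedule of \cite[Theorem 2]{wmz}, as restated in the appendix of that paper. It gives that theorem, whose conclusion is $\min_t\|G_t\|\le(1+\sqrt2)\epsilon$ with $T=\mathcal O(\epsilon^{-4})$. Case (ii) shows that the accuracy need not improve with $t$. As in \cite{wmz}, the accuracy of the critic is a hypothesis. For a random critic, the conclusion holds on the event that this accuracy is attained.

\begin{remark}
The count in \cite{wmz} charges $\mathcal O(\varepsilon^{-2})$ samples for a critic call of accuracy $\varepsilon$, and arrives at $\mathcal O(\epsilon^{-14})$ samples. By the same count, case (ii) makes $\mathcal O(\epsilon^{-4})$ calls of $\mathcal O(\epsilon^{-4})$ samples each, for a total of $\mathcal O(\epsilon^{-8})$.
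\end{remark}

\section{Conclusion}

The convergence of RPD, with or without bias, follows from one comparison between the dual steps and a moving average of the primal steps. Given this comparison, the bounded Lagrangian is the only measure of progress required.

\textbf{Limitations:} The argument uses that the multiplier is a scalar and enters linearly, as in the theorems of \cite{wmz}. It is not a substitute for the analyses of general nonconvex-concave problems. Like the original result, it gives stationarity and not global optimality. The sample count, as in \cite{wmz}, covers only the critic. Any error from sampling the nominal kernel in $\Gamma$ has to be included in $e_t$.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume $\xi=1$. Indeed, multiplying $V^L,\hat f_t,\hat g_t$ and $M,C,L,\nu,e_t,\alpha_t,\beta_t,b_t$ by $\xi$ leaves the iterates unchanged, multiplies $G_t$ by $\xi$, and turns \eqref{eq:steps} into its case $\xi=1$. Then $b_t\in(0,1)$ decreases and $\alpha_t$ increases. From \eqref{eq:steps} and $b_t/b_{t+1}=(1+1/t)^{1/4}\le1+\frac1{4t}$ we get
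\begin{equation}\label{eq:facts}
b_t-b_{t+1}\le\frac{b_t}{4t},\qquad
\frac1{b_{t+1}}-\frac1{b_t}\le\frac1{4tb_t}\le\frac13,\qquad
L+\frac{32C^2}{b_t^2}\le\alpha_t\le26\tau C^2\sqrt t .
\end{equation}
Write
\[
x_t=\|\theta_{t+1}-\theta_t\|,\qquad d_t=\lambda_t-\lambda_{t+1},\qquad
h_t=f(\theta_t)+b_t\lambda_t,\qquad\eta_t=\hat f_t-f(\theta_t),
\]
and define the moving average
\[
m_1=\Lambda+e_1,\qquad m_{t+1}=(1-b_t)m_t+b_tv_t,\qquad\text{where }\ v_t=\frac{Cx_t}{b_t}+\frac{\Lambda}{4t}+e_t .
\]
Since $v_t\ge e_t\ge e_{t+1}$, induction gives $m_t\ge e_t$.

\begin{lemma}\label{lem:key}
We have $|d_t|\le2m_t$ for $t\ge1$, and $h_td_t\le2m_t^2$ for $t\ge2$.
\end{lemma}

\begin{proof}
For the dual update, \eqref{eq:proj} reads $(d_t-\eta_t-h_t)(\lambda-\lambda_{t+1})\le0$ for all $\lambda\in[0,\Lambda]$. Use it at time $t+1$ with $\lambda=\lambda_{t+1}$, and at time $t$ with $\lambda=\lambda_{t+2}$. This gives
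\begin{equation}\label{eq:chain}
(d_{t+1}-\eta_{t+1})\,d_{t+1}\;\le\;h_{t+1}d_{t+1}\;\le\;z_t\,d_{t+1},
\end{equation}
where
\[
z_t=d_t-\eta_t+h_{t+1}-h_t
=(1-b_t)(d_t-\eta_t)+\big[f(\theta_{t+1})-f(\theta_t)-(b_t-b_{t+1})\lambda_{t+1}-b_t\eta_t\big].
\]
By Assumption \ref{ass:lip} and \eqref{eq:facts}, the bracket is at most $b_tv_t$ in absolute value.

We show by induction that $|d_t-\eta_t|\le m_t$, which is clear for $t=1$. If it holds for $t$, then $|z_t|\le m_{t+1}$. The outer terms of \eqref{eq:chain} say that $d_{t+1}$ lies between $0$ and $z_t+\eta_{t+1}$. Hence $d_{t+1}-\eta_{t+1}$ lies between $-\eta_{t+1}$ and $z_t$. Both belong to $[-m_{t+1},m_{t+1}]$, which completes the induction.

It follows that $|d_t|\le m_t+e_t\le2m_t$, and then \eqref{eq:chain} gives $h_{t+1}d_{t+1}\le|z_t||d_{t+1}|\le2m_{t+1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sums without limits run over $1\le t\le T$, and $E=\sum e_t^2$.

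\textbf{The moving average.}
By convexity, $m_{t+1}^2\le(1-b_t)m_t^2+b_tv_t^2$, that is, $m_t^2\le(m_t^2-m_{t+1}^2)/b_t+v_t^2$. Summing by parts and using \eqref{eq:facts},
\[
\sum m_t^2\le\frac{m_1^2}{b_1}+\frac13\sum m_t^2+\sum v_t^2 .
\]
Insert $m_1^2\le2\Lambda^2+2E$ and $v_t^2\le3\big(C^2x_t^2/b_t^2+\Lambda^2/(16t^2)+e_t^2\big)$, multiply by $9/2$, and round the constants up:
\begin{equation}\label{eq:A}
3\sum m_t^2\le\sum\frac{16C^2}{b_t^2}x_t^2+12\Lambda^2+26E .
\end{equation}

\textbf{The Lagrangian.}
For the primal update, \eqref{eq:proj} gives $\langle\hat g_t,\theta_{t+1}-\theta_t\rangle\ge\alpha_tx_t^2$. We apply \eqref{eq:smooth} and \eqref{eq:err}, and then \eqref{eq:facts} and $e_tx_t\le\alpha_tx_t^2/4+e_t^2/\alpha_t$, to get
\[
V^L(\theta_{t+1},\lambda_{t+1})-V^L(\theta_t,\lambda_{t+1})
\ge\Big(\alpha_t-\frac L2\Big)x_t^2-e_tx_t
\ge\Big(\frac{\alpha_t}4+\frac{16C^2}{b_t^2}\Big)x_t^2-\frac{e_t^2}{\alpha_1}.
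\]
For the dual update with $t\ge2$, Lemma \ref{lem:key} and $2\lambda_td_t\ge\lambda_t^2-\lambda_{t+1}^2$ give
\[
V^L(\theta_t,\lambda_{t+1})-V^L(\theta_t,\lambda_t)=-h_td_t+b_t\lambda_td_t
\ge-2m_t^2+\frac{b_t}2(\lambda_t^2-\lambda_{t+1}^2).
\]
Sum the first bound over $1\le t\le T$ and the second over $2\le t\le T$. The left sides telescope to at most $2M$. Since $b_t<1$ decreases, summation by parts gives $\sum_{t=2}^Tb_t(\lambda_t^2-\lambda_{t+1}^2)\ge-\Lambda^2$. Thus
\begin{equation}\label{eq:B}
\sum\Big(\frac{\alpha_t}4+\frac{16C^2}{b_t^2}\Big)x_t^2\le2\sum m_t^2+2M+\Lambda^2+\frac E{\alpha_1}.
\end{equation}
When we add \eqref{eq:A} and \eqref{eq:B}, the terms in $C^2$ cancel and leave
\begin{equation}\label{eq:R}
\sum\Big(\frac{\alpha_t}4x_t^2+m_t^2\Big)\le R\triangleq2M+13\Lambda^2+\Big(26+\frac1{\alpha_1}\Big)E .
\end{equation}

\textbf{The gradient mapping.}
Projections are nonexpansive. So the first entry of $G_t$ is within $b_t\Lambda+e_t$ of $d_t$, and the second is within $C|d_t|+e_t$ of $\alpha_t(\theta_t-\theta_{t+1})$. As $|d_t|\le2m_t$ and $e_t\le m_t$,
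\[
\|G_t\|\le\alpha_tx_t+2(2+C)m_t+b_t\Lambda .
\]
Square and sum, using \eqref{eq:R}, $\alpha_t\le\alpha_T$ and $\sum b_t^2\le2\sqrt T$:
\begin{equation}\label{eq:final}
\sum\|G_t\|^2\le12\big(\alpha_T+(2+C)^2\big)R+6\Lambda^2\sqrt T .
\end{equation}
Since $\alpha_T\le26\tau C^2\sqrt T$, the right side is at most $K\sqrt T(1+E)$. This is \eqref{eq:main}. For exact data take $e_t=0$, and note that $K/\sqrt T\le4\epsilon^2$ for the stated $T$.
\end{proof}

\section{Proof of Proposition \ref{prop:feas}}

\begin{proof}
We have $\Pi_{[0,\Lambda]}(y)\ge y$ whenever $y\le\Lambda$. So the first entry of $G_t$ is at most $f(\theta_t)$, and it is also at least $-\|G_t\|$.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}

\begin{proof}
We treat the reward; the argument for the utility is identical. All implied constants are independent of $\theta$, $\theta'$ and $Q'$.

The gradient of $\lse(\sigma,\cdot)$ is the probability vector $q$. Hence \eqref{eq:Q}--\eqref{eq:V} define a $\gamma$-contraction of $Q$ in the sup norm. Evaluating it at $Q=0$ shows that its fixed point satisfies $\|Q_\theta\|_\infty\le(1+\log|\mcs|/|\sigma|)/(1-\gamma)$.

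Substituting \eqref{eq:Q} into \eqref{eq:V} gives a fixed-point equation for $V$. At the solution, its right side has derivative $D$ in $\theta$ and $\gamma N$ in $V$. For every pair $(\theta,Q)$ the matrix $N$ is stochastic, so $J=(I-\gamma N)^{-1}$ exists and $\|J\|_\infty\le1/(1-\gamma)$. The implicit function theorem gives $\nabla V_\theta=JD$, and therefore $\nabla V_\theta(\rho)=\Gamma(\theta,Q_\theta)$. These derivatives are bounded. So $V_\theta$ is Lipschitz on $\Theta$, and by \eqref{eq:Q} so is $Q_\theta$.

Now compare $(\theta,Q_\theta)$ with any pair $(\theta',Q')$, whose quantities we mark with primes. Put $\omega=\|\theta'-\theta\|+\|Q'-Q_\theta\|_\infty$. The identity $\pi'Q'-\pi Q_\theta=\pi'(Q'-Q_\theta)+(\pi'-\pi)Q_\theta$ and its analogue for $\nabla\pi$ show that $V'-V$ and $D'-D$ are $\mathcal O(\omega)$. The Jacobian of $q$ in $V$ is $\sigma(\operatorname{diag}q-qq^\top)$, which is bounded, so $N'-N=\mathcal O(\omega)$ as well. Consequently
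\[
\Gamma(\theta',Q')-\Gamma(\theta,Q_\theta)=\rho^\top J'\big[(D'-D)+\gamma(N'-N)JD\big]=\mathcal O(\omega).
\]
Taking $Q'=Q_{\theta'}$ shows that $\nabla V_\theta(\rho)$ is Lipschitz. As $\lambda\le\Lambda$, Assumption \ref{ass:lip} follows. Taking $\theta'=\theta=\theta_t$, with $Q'$ the table returned by the critic, bounds the error of $\hat g_t$ by a constant times the critic error. The error of $\hat f_t$ is an average of errors of entries of $\hat Q_c$, so it is at most the critic error.
\end{proof}

\section{Proof of Theorem \ref{thm:online}}

\begin{proof}
The proof of Theorem \ref{thm:main} uses only that $V^L$ is bounded, is affine in $\lambda$ with slope $f$, and satisfies Assumption \ref{ass:lip}. By Lemma \ref{lem:reg} it applies to the smoothed Lagrangian. In case (i) take $e_t=L_\Omega\epe t^{-3/4}$, so that $\sum e_t^2\le3L_\Omega^2\epe^2$. In case (ii) take $e_t=T^{-1/2}$, so that $\sum e_t^2=1$. In both cases the right side of \eqref{eq:main} is at most $\epsilon^2$.
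\end{proof}

\section{Constants}\label{app:const}

Undoing the rescaling in \eqref{eq:R} and \eqref{eq:final} shows that Theorem \ref{thm:main} holds with
\[
K=\max\{1,\xi^{-2}\}\left[12\big(26\tau\xi^2C^2+(2+\xi C)^2\big)\Big(2\xi M+13\Lambda^2+26+\frac1{\xi\alpha_1}\Big)+6\Lambda^2\right].
\]

\end{document}
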